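# A Morse–Sard Theorem for Nash Equilibria of Potential Games

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

In a potential game [2] a best response never lowers the potential, but a mistake can. Hicks and MacKenzie [1], extending work of Anigstein and Anantharam [3], showed that best-response play with small bounded mistakes almost surely ends up near the maximum of a *Nash separable* potential. That hypothesis excludes suboptimal local maxima, and its two other clauses keep mistakes from adding up near the top. A $C^1$ example led them to doubt that differentiability could characterize it. We ask how many derivatives keep mistakes from adding up. The basic obstacle is a continuum of Nash equilibria (N.E.) along which the potential falls. So the underlying question is this: how smooth must a potential be for its values at the N.E. to have measure zero?

Interior N.E. are critical points. If the action sets are boxes of total dimension $d$, Morse's theorem [4] therefore shows that $C^d$ is enough, and Bates [5] lowers this to $C^{d-1,1}$. For general critical points $C^{d-1}$ is not enough, by Whitney's example [6]. The theory of learning in games relies on the classical Morse–Sard bound [7, 8], and we know of no better one for equilibria. The Sard theorems for minima of smooth families [9] are related, but only one block of variables is optimized there.

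This paper shows that two players need at most half of the classical number of derivatives, rounded up. If their actions have dimensions $m\le n$, the least sufficient integer order of differentiability is

$$\kappa=\begin{cases} m, & m\le 2,\\ \lceil (m+n)/2\rceil, & m\ge 3.\end{cases}\tag{1}$$

Thus $C^2$ suffices for dimensions $(2,101)$, while dimensions $(3,101)$ require exactly $C^{52}$. With more players, (1) remains sufficient when $m$ and $n$ are $d$ minus the largest and second largest dimension. It is then optimal if those two dimensions are equal, and always within one of optimal. For two players, $\kappa$ is also the least order that makes the potential settle near a local-maximum value under small mistakes. The main new steps are an anisotropic estimate for the potential on the equilibrium set and an entropy argument that combines the estimates of two players.

## 2 PRELIMINARIES

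There are $N\ge2$ players. Player $i$ chooses from a compact box $A_i\subset\mathbb R^{d_i}$ with nonempty interior, and $A=\times_iA_i$. We label the players so that $d_1\ge d_2\ge\dots\ge d_N\ge1$, put

$$d=\sum_i d_i,\qquad m=d-d_1,\qquad n=d-d_2,$$

and define $\kappa$ by (1). The potential $V:A\to\mathbb R$ is continuous. It may be exact, ordinal, or a best-response potential, since we use only that player $i$'s best responses are the maximizers of $V(\cdot,x_{-i})$. It is $C^k$ if it extends to a $C^k$ function on $\mathbb R^d$. An N.E. is *strict* if every unilateral deviation lowers $V$. Local maxima are relative to $A$ and need not be strict.

As in [1], $\Phi(x)$ is the set of profiles reachable from $x$ by one round of best responses in a fixed order, and $\Phi_F$ is the set of pure N.E. The order of play need not agree with the labels. By the maximum theorem, $\Phi$ has a compact graph.

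The *noisy best response iteration* with bound $\delta$ ($\delta$NBRI) picks $\chi[t]\in\Phi(x[t])$ by any measurable rule based on the past. It then draws $x[t+1]\in A$ with $|x[t+1]-\chi[t]|\le\delta$. We use a uniform version of the positivity assumption of [1]: for each $r>0$ there is $p(r)>0$ such that

$$\Pr\big(|x[t+1]-z|<r \,\big|\, \text{the past},\chi[t]\big)\ge p(r)\quad\text{whenever } z\in A,\ |z-\chi[t]|\le\delta/2. \tag{2}$$

Uniform noise satisfies (2).

We write $\lesssim$ for an inequality up to a constant. For two points under comparison, $\Delta f$ is the difference of the values of $f$. All $o(\cdot)$ terms are uniform on the compact set in question.

We use Whitney's extension theorem [10], [11, Ch. VI] in the following form. Let $Z$ be compact, and let $P_a$, $a\in Z$, be a bounded family of polynomials of degree at most $s$. Suppose $P_a-P_{a'}=o(|a-a'|^s)$ on the ball of radius $|a-a'|$ about $a$. Then some $C^s$ function has Taylor polynomial $P_a$ at every $a\in Z$. If the bound is $O(|a-a'|^{s+\alpha})$ with $0<\alpha<1$, the function can be taken in $C^{s,\alpha}$. The usual hypotheses on derivatives follow from these by equivalence of norms on polynomials.

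The first proposition is a form of the Kneser–Glaeser rough composition theorem [12].

**Proposition 1:** Let $s,e\ge1$ be integers, $Z\subset\mathbb R^p$ compact, $g\in C^e(\mathbb R^p,\mathbb R^q)$, and $f\in C^s(\mathbb R^q)$. Suppose the derivatives of $f$ of orders $1,\dots,s-e$ vanish on $g(Z)$. Then there is $F\in C^s(\mathbb R^p)$ with $f\circ g-F=o(\operatorname{dist}(\cdot,Z)^s)$.

*Proof:* We may assume $s>e$. For $a\in Z$, compose the Taylor polynomials of $f$ at $g(a)$ and of $g$ at $a$, and truncate at degree $s$ to get $P_a$. The first polynomial has gradient $O(|\cdot-g(a)|^{s-e})$, and the second differs from $g(w)$ by $o(|w-a|^e)$. Hence $f(g(w))-P_a(w)=o(|w-a|^s)$, and Whitney's theorem applies. ∎

The next is a density argument of the kind used in [5].

**Proposition 2:** Let $Z\subset\mathbb R^p$ be compact, and let $f:Z\to\mathbb R$ satisfy $|\Delta f|\lesssim|\Delta x|^k$ for an integer $k\ge\max(p,2)$. Then $f(Z)$ is null.

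*Proof:* We may take $p=k$. The oscillation of $f$ on a cube $Q$ is $\lesssim\operatorname{vol}Q$, so null sets have null images. Fix an integer $J$. Call a dyadic cube of side at most 1 good if each of its $J^k$ congruent subcubes meets $Z$. Passing through adjacent subcubes shows that the oscillation on a good cube is $\lesssim J^{1-k}\operatorname{vol}Q$. The maximal good cubes cover the density points of $Z$ and have bounded total volume. So $f(Z)$ has measure $\lesssim J^{1-k}$ for every $J$. ∎

Finally we need arcs like Whitney's [6], with different scales in different directions. Fix odd integers $M_1,\dots,M_q\ge3$ and integers $R_j\ge2M_j$, and put $M=\prod M_j$. Divide the $j$th edge of $[0,1]^q$ into $R_j$ equal closed intervals, and select $M_j$ disjoint ones, including the first and last. Their products are $M$ disjoint boxes. List these in the back-and-forth order of Peano's curve, which runs from $0$ to $(1,\dots,1)$ and crosses each box between opposite corners. Join the exit of each box to the entrance of the next by a segment, which is parallel to an axis. Repeat inside each box with a rescaled and reflected copy.

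After $l$ steps we have a chain in which $M^l$ boxes of generation $l$ alternate with segments of generation at most $l$. Nonconsecutive members are disjoint, and all vertices lie in $\prod_jR_j^{-l}\mathbb Z$. Therefore points in distinct nonconsecutive members satisfy

$$|\Delta x_j|\ge R_j^{-l}\quad\text{for some } j. \tag{3}$$

The chains decrease to a compact connected set $\Gamma$. Its *height* is the continuous surjection $\eta:\Gamma\to[0,1]$ that is constant on segments and maps the part in the $i$th box of generation $l$ onto $[(i-1)M^{-l},iM^{-l}]$. Each fiber of $\eta$ is a point or a segment.

**Proposition 3:** Let $p_1,\dots,p_q>0$. If $R_j^{p_j}\le M$ for all $j$, then $|\Delta\eta|\lesssim\sum_j|\Delta x_j|^{p_j}$ on $\Gamma$. Such parameters exist whenever $\sum_j1/p_j>1$.

*Proof:* If $M^{-l}<|\Delta\eta|\le M^{1-l}$, then (3) applies and gives $|\Delta x_j|^{p_j}\ge M^{-l}$. For the last claim take $M_j\sim\Lambda^{1/p_j}$ and $R_j=2M_j$ with $\Lambda$ large. ∎

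## 3 THE VALUES OF THE POTENTIAL AT EQUILIBRIA

To compare two equilibria $a$ and $a'$, we look for a unilateral deviation $b$ from $a'$ whose potential is nearly $V(a)$. The obvious choice is to copy one player's action from $a$, but this gives only a quadratic error. Following the shape of the equilibrium set does much better. The resulting estimate forces the actions of two different groups of players to encode the same value of $V$, which is the source of the factor $1/2$ in (1).

**Theorem 1:** If $V$ is $C^\kappa$, then $V(\Phi_F)$ has Lebesgue measure zero. In particular, $V$ is constant on every connected set of N.E.

The deviation is supplied by the next proposition, in which $y$ is the deviator's action and $x$ is everyone else's. Its induction through hypersurfaces follows the scheme of Morse [4].

**Proposition 4:** Let $K\subset\mathbb R^p\times\mathbb R^q$ be compact, with coordinates $(x,y)$. Let $\mathcal F$ be a finite family of pairs $(f,s)$, where $s\ge1$ is an integer and $f\in C^s(\mathbb R^{p+q})$. Then $K$ is a countable union of compact pieces with the following property, where constants depend on the piece.

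For $a,a'$ in a piece, put $r=|\Delta x|$ and $D=|a-a'|$. There is a point $b$ with $|b-a|\lesssim r$, joined to $a'$ by a path $\gamma$ of length $\lesssim D$ on which $x$ is constant, such that for all $(f,s)\in\mathcal F$:

(i) if $f=0$ on $K$, then $f=o(D^s)$ on $\gamma$;

(ii) if $\nabla f=0$ on $K$, then $|f(b)-f(a)|\lesssim r^s+o(D^{2s-2})$.

Moreover, each piece is of at least one of two types. On a piece of *type 1*, the term $o(D^{2s-2})$ can be omitted. On a piece of *type 2*, we can write $x=(u,v)$, with $v$ a single coordinate, so that $|\Delta v|\lesssim|\Delta u|+D^2$.

*Proof:* We use induction on $p+q$, the case $p+q=0$ being trivial. After a countable splitting, each derivative $\partial^\alpha f$ with $|\alpha|\le s$ vanishes everywhere or nowhere on $K$. Let $g=\partial^\alpha f$ vanish on $K$ and have *class* $e=s-|\alpha|\ge1$. Call it *active* if $\nabla_yg\ne0$ on $K$, or if $e\ge2$ and $\nabla g\ne0$ on $K$. Below, $f$ denotes a member of $\mathcal F$ satisfying the hypothesis of (i) or (ii).

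Suppose nothing is active. Then the derivatives of $f$ of orders $1,\dots,s-1$ vanish on $K$, as do those of order $s$ that involve $y$. Take $b=(x(a'),y(a))$ and $\gamma$ straight. Taylor's formula at $a'$ gives (i). At $a$ it gives (ii) with type 1.

Otherwise choose an active $g$ of largest class $e$. A vanishing derivative of larger class has vanishing gradient, so

$$\text{the derivatives of } f \text{ of orders } 1,\dots,s-e \text{ vanish on } K. \tag{4}$$

By the implicit function theorem and a further splitting, $K$ lies in a graph on which one coordinate is a compactly supported $C^e$ function $h$ of the others. We solve for a $y$-coordinate if $\nabla_yg\neq0$. Let $\iota$ parametrize the graph by the remaining coordinates, and write $K=\iota(\tilde K)$, $a=\iota(\tilde a)$, $a'=\iota(\tilde a')$.

*Case A: $\nabla_yg\ne0$.* By (4) and Proposition 1, there is $F\in C^s$ with $f\circ\iota-F=o(\operatorname{dist}(\cdot,\tilde K)^s)$. It has the same value and gradient as $f\circ\iota$ on $\tilde K$. Apply the induction hypothesis to $\tilde K$ and the pairs $(F,s)$ to get $\tilde b$ and $\tilde\gamma$. Put $b=\iota(\tilde b)$ and $\gamma=\iota\circ\tilde\gamma$. Replacing $F$ by $f\circ\iota$ costs $o(D^s)$ on $\tilde\gamma$ and $O(r^s)$ at $\tilde b$. Both conclusions and the type are inherited.

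*Case B: $\nabla_yg=0$.* Now $e\ge2$, $x=(u,v)$, and the graph is $v=h(u,y)$, with $\nabla_yh=0$ on $\tilde K$. Taylor's formula for $h$ gives the type 2 inequality.

For $0\le j<s$, (4) and Proposition 1 give $F_j\in C^{s-j}$ that differs from $(\partial_v^jf)\circ\iota$ by $o(\operatorname{dist}(\cdot,\tilde K)^{s-j})$. Apply the induction hypothesis to $\tilde K$, with $u$ in the role of $x$, and to all the pairs $(F_j,s-j)$ and $(\partial_{y_i}h,e-1)$. As in Case A, its conclusions pass from $F_j$ to $(\partial_v^jf)\circ\iota$. Define $b$ and $\gamma$ by adjoining the *constant* coordinate $v=v(a')$ to $\tilde b$ and $\tilde\gamma$.

Put $\theta=v(a')-h$. It vanishes at $\tilde a'$, and $u$ is constant on $\tilde\gamma$. Integrating (i) for $\nabla_yh$ gives $\theta=o(D^e)$ on $\tilde\gamma$. Also

$$|\theta(\tilde b)|\le|\Delta v|+|h(\tilde a)-h(\tilde b)|\lesssim r,$$

and $|b-a|\lesssim r$. For $w\in\gamma$ over $\tilde w\in\tilde\gamma$, and $0\le J<s$,

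$$f(w)=\sum_{j=0}^J\partial_v^jf(\iota(\tilde w))\frac{\theta(\tilde w)^j}{j!}+O(|\theta(\tilde w)|^{J+1}). \tag{5}$$

For (i), take $J=\max(s-e,0)$. Each $\partial_v^jf$ with $j\le J$ vanishes on $K$, so the $j$th term is $o(D^{s-j+ej})=o(D^s)$. So is the remainder, because $e(J+1)\ge s$.

For (ii), the case $s=1$ is immediate. Otherwise take $w=b$ and $J=\max(s-e,1)$, so that all derivatives of $f$ of orders $1,\dots,J$ vanish on $K$. For $j<J$, the inductive form of (ii) gives

$$|\partial_v^jf(\iota(\tilde b))-\partial_v^jf(a)|\lesssim r^{s-j}+o(D^{2(s-j)-2}).$$

Since $|\theta(\tilde b)|\lesssim\min(r,D^2)$, the terms of (5) with $j<J$ add up to $f(a)+O(r^s)+o(D^{2s-2})$. By the inductive form of (i), the term $j=J$ is $o(D^{s+J(e-1)})$. So is the remainder, because $s\le J+e$. Finally,

$$J(e-1)=(J-1)(e-2)+J+e-2\ge s-2,$$

so both are $o(D^{2s-2})$. ∎

*Proof of Theorem 1:* Put $k=\kappa$, $X=x_{-1}\in\mathbb R^m$ and $Y=x_{-2}\in\mathbb R^n$. We use only that

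$$m\le k\le2,\qquad\text{or}\qquad k\ge3\ \text{ and }\ m+n\le2k.$$

These conditions persist when the game is restricted to a face of $A$. Every N.E. is a relatively interior N.E. of one such restriction. It therefore suffices to treat a compact set $K$ of interior N.E., on which $\nabla V=0$.

For $a,a'\in K$ we have $V(a')\ge V(a_1,a'_{-1})$, and likewise with $a$ and $a'$ exchanged. Taylor's formula gives $|\Delta V|=o(|\Delta X|)$, which settles $k=1$. For $k\ge2$ the same argument, applied to either player, gives

$$|\Delta V|\lesssim|\Delta X|^2,\qquad|\Delta V|\lesssim|\Delta Y|^2. \tag{6}$$

Proposition 2 now settles $k=2$. Assume $k\ge3$, and put

$$L=2k-2,\qquad\lambda=k/L\in(1/2,1).$$

Apply Proposition 4 to $(V,k)$ twice, with $x=X$ and with $x=Y$. Intersect and subdivide the pieces, so that $K$ is a single piece of each decomposition and is small enough for the points $b$ to lie in $A$. Since $b$ is a unilateral deviation from $a'$, we have $V(b)\le V(a')$. By symmetry,

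$$|\Delta V|\lesssim|\Delta X|^k+o(D^L),\qquad|\Delta V|\lesssim|\Delta Y|^k+o(D^L), \tag{7}$$

where $D\le|\Delta X|+|\Delta Y|$.

Suppose $V(K)$ has positive measure. Let $T$ be uniform on $V(K)$, and take the lexicographically first point of $K$ with potential $T$. Its coordinates are now random variables. For a bounded random vector $\xi\in\mathbb R^p$, let $\xi_\sigma$ be the dyadic cube of side $2^{-\lfloor\sigma\rfloor}$ containing it. With $H$ denoting entropy in bits, for $0\le\sigma'\le\sigma$,

$$H(\xi_\sigma)\le p\sigma+O(1),\qquad H(\xi_\sigma\mid\xi_{\sigma'})\le p(\sigma-\sigma')+O(1),\qquad H(T_\sigma)=\sigma+O(1).$$

If a discrete variable $Z$ confines $T$ to an interval of length $O(2^{-\sigma})$, then $H(T_\sigma\mid Z)=O(1)$. Below, $M$ is a large constant, and all scales are large in terms of $M$. The constants in $O(\cdot)$ do not depend on $M$.

*Case 1: both decompositions have type 2.* Write $X=(u,v)$, $Y=(u',v')$ and $U=(u,u')$. The dimension of $U$ is $m+n-2\le L$. The type 2 inequalities give $D\lesssim|\Delta U|+D^2$, hence $D\lesssim|\Delta U|$ once $K$ is small. Thus (7) yields

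$$|\Delta V|\lesssim\min(|\Delta u|,|\Delta u'|)^k+o(|\Delta U|^L).$$

Let $\sigma'=\lambda\sigma-M$ and $Z=U_{\sigma'}$. For large $\sigma$, each of the pairs $(u_\sigma,Z)$ and $(u'_\sigma,Z)$ confines $T$ to length $O(2^{-k\sigma})$, because the $o(\cdot)$ absorbs the factor $2^{LM}$. Submodularity of entropy gives

$$\begin{aligned}H(T_{k\sigma}\mid Z)&\le H(u_\sigma\mid Z)+H(u'_\sigma\mid Z)-H(U_\sigma\mid Z)+O(1)\\&\le L(\sigma-\sigma')-H(U_\sigma)+H(U_{\sigma'})+O(1).\end{aligned}$$

The left side is at least $k\sigma-H(U_{\sigma'})-O(1)$. Put $G(\sigma)=L\sigma-H(U_\sigma)+C_0$, with $C_0$ chosen so that $G\ge1$. Since $L\sigma'=k\sigma-LM$, we get

$$G(\sigma)\ge2G(\sigma')+LM-O(1)\ge2G(\sigma')$$

for large $M$. Along a sequence $\sigma_{j+1}=(\sigma_j+M)/\lambda$ this forces $G(\sigma_j)\ge2^j$. But $G(\sigma_j)\le L\sigma_j+C_0$ grows at most like $\lambda^{-j}$, and $1/\lambda<2$. This is a contradiction.

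*Case 2: one decomposition has type 1.* Our assumptions are now symmetric in $X$ and $Y$, so let $|\Delta V|\lesssim|\Delta Y|^k$. By Proposition 2 we must have $n>k$. Also, (7) gives

$$|\Delta V|\lesssim|\Delta X|^k+o(|\Delta Y|^L). \tag{8}$$

Write $Y^\tau=Y_{\tau/L-M}$, and for $\tau\le\tau'$ define

$$E(\tau,\tau')=H(T_{\tau'}\mid T_\tau,Y^{\tau'})\ge0.$$

By the chain rule, and because conditioning lowers entropy,

$$E(\tau,\tau'')\le E(\tau,\tau')+E(\tau',\tau'')\qquad(\tau\le\tau'\le\tau''). \tag{9}$$

Put $\vartheta=(L-n)/(k-2)$ and $\mu=2/k$, and note that $\mu\le\lambda$. We bound $E$ from below on intervals $[\lambda\tau,\tau]$ and from above on intervals $[\mu\tau,\tau]$.

The type 1 estimate gives $H(T_{\lambda\tau}\mid Y^\tau)\le kM+O(1)$. Since $n\ge k+1$,

$$E(\lambda\tau,\tau)\ge\tau-n(\tau/L-M)-kM-O(1)\ge\vartheta(\tau-\lambda\tau)+M-O(1). \tag{10}$$

Next let $\mu\tau=\tau_0<\dots<\tau_J=\tau$. Use the chain rule to expand the mutual information between $X_{\tau/k}$ and the list

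$$T_{\tau_0},\ Y^{\tau_1},\ T_{\tau_1},\ \dots,\ Y^{\tau_J},\ T_{\tau_J}.$$

By (6), the first entry contributes at least $\mu\tau-O(1)$. By (8), the pair $(X_{\tau/k},Y^{\tau_j})$ confines $T$ to length $O(2^{-\tau_j})$, so $T_{\tau_j}$ contributes at least $E(\tau_{j-1},\tau_j)-O(1)$. The other contributions are nonnegative, and the total is at most $m\tau/k+O(1)$. As $m-2\le L-n$,

$$\sum_{j=1}^JE(\tau_{j-1},\tau_j)\le(m-2)\tau/k+O(J)\le\vartheta(\tau-\mu\tau)+O(J). \tag{11}$$

Fix a large $\tau_*$, and let $S=\lambda^{-I}\tau_*$ for an integer $I\ge1$. Let $I'\le I$ be least with $\mu^{I'}S\le\tau_*$. Cut $[\mu^{I'}S,S]$ at the points $\lambda^iS$ with $i\le I$ and $\mu^iS$ with $i\le I'$. This produces at most $2I$ intervals, all above $\mu\tau_*$. Bound the sum of $E$ over them from below by (9) and (10), and from above by (11):

$$\vartheta(S-\tau_*)+I\,(M-O(1))\le\vartheta(S-\mu^{I'}S)+O(I).$$

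Cancel $\vartheta S$, divide by $I$, and let $I\to\infty$. This gives $M\le O(1)$, a contradiction for large $M$. ∎

## 4 EXAMPLES WITH FEWER DERIVATIVES

We now build equilibria whose coordinates encode the value of $V$. Part of the code is a vector $u$, which player 1 copies. The rest is a vector $v$ with one or two coordinates, tied to player 1's action by a quadratic penalty. A coordinate of $u$ carries about $1/k$ of the code, while a coordinate of $v$ can carry nearly $1/2$. Player 1's surplus dimensions pay for the difference.

**Theorem 2:** Let $0\le k<\kappa$ be an integer. Assume at least one of the following: $N=2$; $d_2\ge d_3+2$; $k<m$; $k\le\kappa-2$. Then there are a $C^k$ potential $V$ and a compact connected set $K$ of strict N.E. such that $V(K)=[0,1]$ and $K$ contains every local maximum of $V$. If $k<m$, then $V$ can be chosen with only one local maximum.

Hence Theorem 1 is optimal if $N=2$, $d_1=d_2$, $m\le2$, or $d_2\ge d_3+2$. In every other case it is within one derivative of optimal.

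*Proof:* Rescaling coordinates lets us choose the boxes $A_i$ freely. We first treat $k\ge m$, which forces $m\ge3$.

*Step 1: coordinates.* Put $j=k-m$. Let $c=1$ if $2(j+1)<k$, and $c=2$ otherwise. Let $v$ consist of $c$ coordinates of players $2,\dots,N$, taken from player 2 if $N=2$ or $d_2\ge d_3+2$. Let $u=(u_2,\dots,u_N)\in\mathbb R^{m-c}$ be their other coordinates. Put $e=\max_i\dim u_i$ and $b=d_1-e$, and write player 1's action as $(y,z)\in\mathbb R^b\times\mathbb R^e$. Let $S(u)=\sum_iu_i\in\mathbb R^e$, padding shorter vectors with zeros.

We have $d_1-d_2=n-m\ge2j+1$, and $d_1-d_2\ge2j+3$ if $k\le\kappa-2$. If $N=2$ or $d_2\ge d_3+2$, then $e=d_2-c$. So in all cases $b\ge2j+1+c$. It follows that

$$1-\frac{m-c}k=\frac{j+c}k<\min\Big(\frac c2,\frac b{2k-2}\Big).$$

For $c=1$ this is immediate. For $c=2$, use $j+2<k$ and $(2j+3)k-(2k-2)(j+2)=2(j+2)-k>0$. We may therefore fix $\sigma\in(k,k+1)$ and $\beta>0$ with

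$$\frac{m-c}\sigma+\beta>1,\qquad\beta<\min\Big(\frac c2,\frac b{2\sigma-2}\Big). \tag{12}$$

*Step 2: the link between $y$ and $v$.* Let $\Lambda$ be a large odd integer. Build $\Gamma\subset\mathbb R^b$ as in Section 2, selecting $\Lambda^c$ out of $R=2\Lambda^c$ intervals on each edge. Build $\Gamma'\subset\mathbb R^c$ by selecting $\Lambda^b$ out of $R'=\max(2\Lambda^b,\lceil R^{\sigma-1}\rceil)$. Both have $M=\Lambda^{bc}$. Call their heights $\eta$ and $\eta'$. By (12), $(R')^{2\beta}\le M$ for large $\Lambda$, so Proposition 3 gives

$$|\Delta\eta'|^{1/\beta}\lesssim|\Delta v|^2\quad\text{on }\Gamma'. \tag{13}$$

Let $\psi:\Gamma\to\Gamma'$ be the bijection that matches corresponding boxes and segments. On each segment, in affine parameters, let it be a fixed smooth increasing bijection of $[0,1]$ whose derivatives all vanish at both ends. For $p\in\Gamma$, define a smooth map $G_p:\mathbb R^b\to\Gamma'$ as follows. If $p$ lies on a segment, $G_p$ is the nearest-point projection onto that segment followed by $\psi$. Otherwise it is the constant $\psi(p)$. In both cases $G_p(p)=\psi(p)$ and $\eta'\circ G_p\equiv\eta(p)$.

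For a segment of generation $i$, the derivatives of $G_p$ of order $q\ge1$ are $O(R^{i(q-\sigma+1)})$. Interpolating between $q=k-1$ and $q=k$ shows that the maps $G_p$ are bounded in $C^{k-1,\sigma-k}$.

We claim that $G_p-G_{p'}=O(|p-p'|^{\sigma-1})$ on the ball of radius $|p-p'|$ about $p$. We may assume $R^{-l-1}\le|p-p'|<R^{-l}$ with $l\ge1$, and that $p,p'$ share no segment. By (3), one point lies in a box of generation $l$, and the other lies in that box or an attached segment. So the ball is within $O(R^{-l})$ of the box. A map coming from an attached segment, of generation $i\le l$, stays on this ball within $O(R^{-i(\sigma-1)}(R^{i-l})^{\sigma-1})$ of the matching box of $\Gamma'$, by flatness at the ends. In all other cases the map takes its values in that matching box, whose diameter is $O(R^{-l(\sigma-1)})$. The claim follows.

Whitney's theorem, applied to the Taylor polynomials of $G_p$ at $p$, gives $\Psi\in C^{k-1,\sigma-k}(\mathbb R^b,\mathbb R^c)$ with $|\Psi(y)-G_p(y)|\lesssim|y-p|^{\sigma-1}$. In particular $\Psi=\psi$ on $\Gamma$. Applying (13) to $\psi(p)$ and $G_{p'}(y)$ gives, for $p,p'\in\Gamma$ and bounded $y$,

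$$|\eta(p)-\eta(p')|^{1/\beta}\lesssim|\psi(p)-\Psi(y)|^2+|y-p'|^\sigma. \tag{14}$$

Here we used $2\sigma-2\ge\sigma$.

*Step 3: the continuum.* By (12) and Proposition 3, there is a continuum $\Gamma_0\subset[0,1]^{m-c}\times[0,1]$ whose height $\eta_0$ obeys that proposition with exponents $\sigma,\dots,\sigma,1/\beta$. Put

$$K_0=\{(u,y):y\in\Gamma,\ (u,\eta(y))\in\Gamma_0\},\qquad\varphi(u,y)=\eta_0(u,\eta(y)).$$

The compact set $K_0$ maps onto $\Gamma_0$ with connected fibers, so it is connected. We have $\varphi(K_0)=[0,1]$. Using (14) with $y=p$,

$$|\Delta\varphi|\lesssim|\Delta u|^\sigma+|\Delta\eta|^{1/\beta}\lesssim|\Delta(u,y)|^\sigma\quad\text{on }K_0. \tag{15}$$

Let $K$ be the set of profiles with $(u,y)\in K_0$, $v=\psi(y)$ and $z=S(u)$. Let $(u,y)$ range over a cube $B\subset\mathbb R^\nu$, $\nu=m-c+b$, with $K_0$ in its interior. Let $v$ and $z$ range over cubes containing all the resulting values of $\Psi(y)$ and $S(u)$.

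*Step 4: the potential.* The function $|v-\Psi(y)|^2$ may lack one derivative. Apply Proposition 1 with $f=|\cdot|^2$ and $g=v-\Psi(y)$. It gives $Q_0\in C^k$ with the same derivatives up to order 2 on the graph of $\Psi$ over the $y$-cube. For some $\epsilon>0$, the $v$-Hessian of $Q_0$ is at least the identity where $|v-\Psi(y)|\le3\epsilon$. Choose a smooth $\tilde\Psi$ with $|\tilde\Psi-\Psi|<\epsilon$, and put

$$Q(v,y)=Q_0(v,y)+C'\big(|v-\tilde\Psi(y)|^2-\epsilon^2\big)_+^{k+1}.$$

The added term is $C^k$, vanishes near the graph, is convex in $v$, and is uniformly convex in $v$ where $|v-\Psi(y)|\ge3\epsilon$. For large $C'$, the $v$-Hessian of $Q$ is thus at least the identity throughout our cubes. So $Q$ vanishes on the graph and $Q\ge\frac12|v-\Psi(y)|^2$.

Let $h=\operatorname{dist}(\cdot,K_0)$ on $B$. Extend $\varphi$ by Whitney's partition of unity [11, Ch. VI]. By (15), the extension differs by $O(h^\sigma)$ from its value at a nearest point of $K_0$. Off $K_0$ it is smooth, with derivatives of each order $q\ge1$ bounded by $O(h^{\sigma-q})$. Hence $\varphi\in C^k$.

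We also need a smooth substitute for $h$, and use a Riesz potential as in [13]. Take a probability measure $\pi$ on $K_0$ giving mass $\gtrsim r^{\nu+1}$ to each ball of radius $r\le1$ centered on $K_0$. For instance, add the uniform distributions on maximal $2^{-l}$-separated subsets with weights $2^{-l}$, $l\ge1$. Fix $s\in(k,\sigma)$ and a large $J\ge\nu$. Put $\rho=0$ on $K_0$, and elsewhere

$$\rho(w)=\Big(\int|w-p|^{-J}\,d\pi(p)\Big)^{-1/J}.$$

Then $h\le\rho\lesssim h^{1-(\nu+1)/J}$, and the derivatives of $\rho^s$ of order $q$ are $O(h^{-q}\rho^s)$. For large $J$ it follows that $\rho^s\in C^k$ and

$$h^{\sigma-q}\lesssim\rho^{s-q}\qquad(q=0,1,2). \tag{16}$$

Write $\nabla^2$ for the Laplacian. The identity $\nabla^2|w|^{-J}=J(J+2-\nu)|w|^{-J-2}$ and Jensen's inequality give, off $K_0$,

$$\rho\,\nabla^2\rho\le(J+1)|\nabla\rho|^2-2. \tag{17}$$

With $C$ a large constant, define

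$$V=\varphi(u,y)-C\big(\rho(u,y)^s+|z-S(u)|^\sigma+Q(v,y)\big). \tag{18}$$

This function is $C^k$ and equals $\varphi$ on $K$.

*Step 5: the points of $K$ are strict N.E.* Let $w\ne p$ be a unilateral deviation from $p\in K$. Let $p'\in K$ be nearest to $w$ in the coordinates $(u,y)$, at distance $h$. Put $P=h^\sigma+|z-S(u)|^\sigma+Q(v,y)$, evaluated at $w$. We claim that $|V(p')-V(p)|\lesssim P$ and $P>0$.

If player 1 deviates, then $u$ and $v$ are unchanged. Thus $|u(p')-u(p)|\le h$, and the bound follows from (14) and the first inequality of (15). If another player deviates, then $y$ and $z$ are unchanged, and $u$ moves by exactly $|z-S(u)|$. The bound then follows from (15) and the triangle inequality. In either case, $P=0$ would put $w$ in $K$. Since $\psi$ is injective, the unchanged coordinates would then force $w=p$.

Consequently $\varphi(w)\le V(p)+O(P)$. By (16), the expression multiplying $C$ in (18) is $\gtrsim P$. So $V(w)<V(p)$ once $C$ is large, uniformly in $p$ and $w$.

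*Step 6: local maxima.* At a local maximum of $V$ we must have $z=S(u)$ and $v=\Psi(y)$. Hence $(u,y)$ is a local maximum of $W=\varphi-C\rho^s$ on $B$. On each face of $B$, the inward derivative of $\rho$ is negative and bounded away from zero. So for large $C$ there is no local maximum on the boundary. At an interior critical point off $K_0$, (16) gives $|\nabla\rho|=O(1/C)$. For large $C$, (17) then gives $\nabla^2\rho^s\le-s\rho^{s-2}$. By (16) again,

$$\nabla^2W\ge(Cs-O(1))\rho^{s-2}>0,$$

so the point is not a local maximum. This completes the case $k\ge m$.

*Step 7: the case $k<m$.* Omit $y$, $v$ and $Q$. Let $z$ be player 1's whole action, $u\in\mathbb R^m$ the other actions, and $S(u)\in\mathbb R^{d_1}$ their padded sum. Fix $\sigma\in(k,k+1)$, so that $\sigma<m$. We need an arc $K_0\subset\mathbb R^m$ and a homeomorphism $\varphi:K_0\to[0,1]$ with $|\Delta\varphi|\lesssim|\Delta u|^\sigma$. For $k=0$ a segment works. For $k\ge1$, use Assouad's theorem that $([0,1],|\cdot|^{1/\sigma})$ embeds bi-Lipschitzly in $\mathbb R^m$ when $1<\sigma<m$ [14, Prop. 4.4]. This route to Whitney's example is due to Hajłasz [15]. Steps 4–6 apply with the omitted terms deleted. Since $V$ is strictly monotone along the arc $K$, only its upper end is a local maximum. ∎

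## 5 CONVERGENCE OF THE NOISY BEST RESPONSE ITERATION

Say that the NBRI *settles* if for every $\varepsilon>0$ there is $\delta_0>0$ with the following property. For every $\delta$NBRI with $0<\delta<\delta_0$ and every $x[0]$, almost surely there is a local maximum $x^*$ with

$$\limsup_{t\to\infty}|V(x[t])-V(x^*)|\le\varepsilon.$$

When $V$ has no suboptimal local maxima, this is the conclusion of [1, Theorem 1].

**Theorem 3:** Let the noise satisfy (2).

(a) Suppose that $N=2$ or that best responses are unique. If $V$ is $C^\kappa$, the NBRI settles.

(b) For the potentials of Theorem 2, every $\delta$NBRI, with any $\delta>0$ and any start, almost surely has $\limsup V(x[t])=1$ and $\liminf V(x[t])\le0$.

In particular, for two players and an integer $k\ge0$, the NBRI settles for all $C^k$ potentials if and only if $k\ge\kappa$.

Given Theorems 1 and 2, the proof uses familiar ideas: the escape argument of [1, 3], and non-equilibrium levels as barriers, as in [8].

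*Proof:* First let $V$ be any continuous potential. Let $B_\delta$ be the compact set of profiles at distance at least $\delta/2$ from every local maximum. On $B_\delta$, the function

$$\chi\mapsto\sup\{V(z):z\in A,\ |z-\chi|<\delta/2\}-V(\chi)$$

is positive and lower semicontinuous, so it exceeds some $2\gamma>0$. By (2) and uniform continuity, whenever $\chi[t]\in B_\delta$ we have

$$V(\chi[t+1])\ge V(x[t+1])\ge V(\chi[t])+\gamma$$

with conditional probability bounded below. Since $V$ is bounded, from any history $\chi$ is outside $B_\delta$ within a bounded number of rounds, with probability bounded below. By the conditional Borel–Cantelli lemma, almost surely $\chi[t]\notin B_\delta$ infinitely often.

(a) If $\chi\in\Phi(x)$ and $V(\chi)=V(x)$, then $V(x)\in V(\Phi_F)$. Indeed, with two players the profile after the first move is an N.E., and with unique best responses nobody moves.

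By Theorem 1, finitely many levels $c\notin V(\Phi_F)$ cut $V(A)$ into intervals shorter than $\varepsilon/2$. For each such $c$, we have $V(\chi)>c$ on the compact set $\{(x,\chi):\chi\in\Phi(x),\ V(x)\ge c\}$. So for small $\delta$, play never leaves $\{V\ge c\}$ after entering it. Hence $V(x[t])$ eventually stays in one of the intervals. Infinitely often $x[t]$ is within $3\delta/2$ of a local maximum, whose value differs from $V(x[t])$ by less than $\varepsilon/2$ when $\delta$ is small. This proves (a).

(b) Strictness gives $\Phi(p)=\{p\}$ for $p\in K$. Since $K$ and the graph of $\Phi$ are compact, there is $r>0$ such that $p\in K$ and $|x-p|<r$ imply $|\chi-p|<\delta/4$ for all $\chi\in\Phi(x)$. Since $K$ is also connected, any two of its points are joined by a chain in $K$ with a bounded number of steps, each at most $\delta/4$.

When $\chi[t]\notin B_\delta$, it lies within $\delta/2$ of $K$. By (2), play then follows such a chain into any prescribed neighborhood of a point of $K$, with probability bounded below. So each such neighborhood is almost surely visited infinitely often. Apply this to shrinking neighborhoods of points with potential $0$ and $1$, noting that $\max V=1$. ∎

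## 6 CONCLUSIONS

For two players on boxes, $\kappa$ in (1) is the least integer order of differentiability that guarantees any one of three properties: the equilibrium values are null, the potential is constant on connected sets of N.E., and the NBRI settles. For a $C^\kappa$ potential and noise satisfying (2), the two-player convergence result of [1] therefore needs only the absence of suboptimal local maxima. When the two action sets have equal dimension, that statement fails with one derivative fewer.

Three matters are not decided here. If $N\ge3$, $m\ge3$, $d_1>d_2$ and $d_2\le d_3+1$, we have shown only that the optimal order in Theorem 1 is $\kappa$ or $\kappa-1$. Our examples with $k\ge m$ may have suboptimal local maxima on $K$, and we do not know whether these can always be removed. Finally, Theorem 3(a) does not cover ties among three or more players, where a round can gain nothing even away from equilibrium, as in Powell's examples [16].
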